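\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\esssup}{\operatornamewithlimits{ess\,sup}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\vps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Necessary and sufficient conditions for regularity of the dynamic value function of the investment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal investment for a utility function $U$ on the real line which satisfies the Inada conditions and has reasonable asymptotic elasticity. Prices are continuous and admit an equivalent martingale measure of finite generalized entropy. Two exact criteria are proved. The dynamic value function satisfies the backward stochastic partial differential equation of Mania and Tevzadze, at almost every level of wealth, in all such markets if and only if $U'$ is locally absolutely continuous. In all complete markets it is a regular family of semimartingales with negative second derivative, and satisfies the equation at every level of wealth, if and only if $U''$ is negative and locally absolutely continuous and one explicit growth condition holds. Derivatives of the drift are understood in the Sobolev sense.
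\end{abstract}

\section{Introduction}

Let the discounted prices of $d$ assets be given by a continuous semimartingale $S$ on $(\Omega,F_T,(F_t)_{t\in[0,T]},P)$, $T<\infty$. The filtration satisfies the usual conditions and $F_0$ is trivial. Continuity of the filtration is not required. We write $\mathcal M^e$ for the set of equivalent local martingale measures.

By a \emph{utility function} we mean a strictly increasing, strictly concave, continuously differentiable $U:\R\to\R$, normalized by $U(0)>0$, such that
\[
U'(\infty)=0,\quad U'(-\infty)=\infty,\quad
\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1,\quad
\liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}>1.
\]
Put $\wt U(y)=\sup_x(U(x)-xy)$, $I=(U')^{-1}=-\wt U'$ and $w=1+|\wt U|$. The elasticity conditions imply (see \cite[Section 4]{S1}) that
\begin{equation}\label{ae}
y+w(ry)+y|I(ry)|\le C_n w(y),\qquad y>0,\quad 1/n\le r\le n.
\end{equation}

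\begin{assumption}\label{as1}
There is $Q\in\mathcal M^e$ whose density process $Z$ satisfies $Ew(Z_T)<\infty$.
\end{assumption}

A \emph{market} is always a model satisfying Assumption \ref{as1}. It is \emph{complete} if $\mathcal M^e=\{Q\}$. In any market
\[
S_t=S_0+M_t+\int_0^t d\la M\ra_s\lambda_s,
\]
where $M$ is a continuous local martingale and $\lambda$ is $M$-integrable. Let $K=\sum_i\la M^i\ra$, $c=d\la M\ra/dK$ and $\mu=dK\,dP$. Integrands are chosen in the range of $c$, where we use the inner product $(u,v)=u^\top cv$ and the corresponding norm $|u|$. A special semimartingale is the sum of its initial value, a predictable process of finite variation (the \emph{drift}), an integral $\int\beta\,dM$ and a local martingale $L$ with $[L,M]=0$. We call $\beta$ its \emph{$M$-integrand}.

For a stopping time $\tau\le T$ let $\Pi_\tau$ consist of the $S$-integrable $\pi$ which vanish on $[0,\tau]$ and for which $\int\pi\,dS$ is bounded from below. The dynamic value function is
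\[
V(\tau,x)=\esssup_{\pi\in\Pi_\tau}E\Big[U\Big(x+\int_\tau^T\pi_u\,dS_u\Big)\Big|F_\tau\Big].
\]
For each $x$ it is a supermartingale, so that
\begin{equation}\label{dec}
V(t,x)=V(0,x)-A(t,x)+\int_0^t\varphi(s,x)\,dM_s+L(t,x)
\end{equation}
with $A$ predictable and increasing and $[L,M]=0$. Primes denote derivatives in the space variable. Mania and Tevzadze \cite{MT16} consider the following conditions.

\begin{itemize}
\item[a)] For each $t$, a.s. $V(t,\cdot)\in C^2$ and $V''(t,\cdot)<0$.
\item[b)] For each $x$, $A(t,x)=\int_0^ta(s,x)\,dK_s$.
\item[c)] For each $x$, the process $V'(\cdot,x)$ is a special semimartingale and
\[
V'(t,x)=V'(0,x)-\int_0^ta'(s,x)\,dK_s+\int_0^t\varphi'(s,x)\,dM_s+L'(t,x).
\]
\item[d)] The conditional problem with initial data $(t,x)$ has an optimal wealth process $X^{t,x}$, in the class of strategies of \cite{S3} (see Section 2).
\item[e)] $X^{t,x}_s$ has a version which is continuous in $(t,x)$.
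\end{itemize}

Under a)--c), $V$ is called a \emph{regular family of semimartingales}. We have added $V''<0$ to a), because $V''$ is a denominator below. In c) we require $a(t,\cdot)$ and $\varphi(t,\cdot)$ to be locally absolutely continuous, and $a',\varphi'$ are versions of their derivatives. Condition c) will be studied only in complete markets, where $L=0$.

These conditions go back to \cite{MT10}, where they serve to derive the backward stochastic partial differential equation (BSPDE)
\begin{equation}\label{bspde}
\begin{split}
V(t,x)=V(0,x)&+\frac12\int_0^t\frac{|\varphi'(s,x)+\lambda_sV'(s,x)|^2}{V''(s,x)}\,dK_s\\
&+\int_0^t\varphi(s,x)\,dM_s+L(t,x),\qquad V(T,x)=U(x).
\end{split}
\end{equation}
We say that $V$ \emph{satisfies \eqref{bspde} for almost every $x$} if $V'(t,\cdot)$ and a version of $\varphi(t,\cdot)$ are locally absolutely continuous $\mu$-a.e., the numerator vanishes a.e. where $V''=0$ (we put $0/0=0$), and for Lebesgue-a.e. $x$ the identity holds a.s. for all $t$.

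The main result of \cite{MT16}, Theorem 3 there, asserts a)--e) and \eqref{bspde} in a complete market under either of two sufficient conditions:
\begin{itemize}
\item[r1)] $-U''/U'$ is bounded away from zero and infinity, and $U'''/U''$ is bounded and Lipschitz;
\item[r2)] $U$ has four derivatives and $Z_T$ is bounded.
\end{itemize}

Our aim is to find exactly which utility functions give these conclusions in every market. Conditions of this kind were found for the duality theory by Kramkov and Schachermayer \cite{KSch,S1}. Here the relevant conditions are:
\begin{itemize}
\item[R1)] $U'$ is locally absolutely continuous;
\item[R2)] $U''$ exists, is negative and locally absolutely continuous, and
\begin{equation}\label{growth}
\sup_{y>0}\ \frac{y^2}{w(y)}\int_y^{2y}|I''(s)|\,ds<\infty.
\end{equation}
\end{itemize}
Every twice differentiable utility satisfies R1), and r1) implies R2). Neither condition requires bounded risk aversion. For example, R2) holds for $I(y)=\frac12(y^{-1/p}-y^{1/p})$, $p>0$, where $-U''(x)/U'(x)=p(1+x^2)^{-1/2}$.

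In Section 2 we show that d) and e) hold for every utility function in every market. In Section 3 we obtain, in the same generality, an identity between $A$, $\varphi$ and the measure $V''(t,dx)$.

Theorem \ref{t2} of Section 4 states that \emph{$V$ satisfies \eqref{bspde} for almost every $x$ in all markets, complete or not, if and only if R1) holds}.

Section 5 treats the inverse flow when the optimal wealth has only an integrable second derivative in its parameter. The usual It\^o--Ventzel formula is then not available.

This leads to Theorem \ref{t3} of Section 6: \emph{a)--e) hold, and \eqref{bspde} is satisfied for every $x$, in all complete markets if and only if R2) holds}. We also show that the bound in r2) must be read as two-sided. We do not characterize a)--c) in incomplete markets, and we do not discuss uniqueness for \eqref{bspde}.

Two derivatives of the value function were obtained under two-sided bounds on risk aversion by Kramkov and S\^irbu \cite{KS}, and for the dynamic problem on the real line in \cite{MT15}. The latter paper also proves monotonicity of the optimal wealth under such bounds. Analyticity in a special class of markets is studied in \cite{MSZ}. The description of $V'$ through monotone optimal flows and their inverses is due to El Karoui and Mrad \cite{EM} and to \cite{MT16}. Another approach, through forward-backward systems, was introduced in \cite{hor}. Fromm and Imkeller \cite{FI} solved that system in incomplete Markovian models when $\ln(-U'')$ is concave and satisfies bounds on its first two derivatives. For viscosity solutions of stochastic Bellman equations see \cite{Qiu}.

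\section{The relation between conditional problems with different initial data}

All stopping times take values in $[0,T]$ unless stated otherwise. Let $\mathcal Z_\sigma$ be the set of strictly positive martingales $Y$ such that $Ew(Y_T)<\infty$ and $Y(S-S^\sigma)$ is a local martingale. The last property means that the $M$-integrand of $Y$ is $-\lambda Y_-$ after $\sigma$. For $Y\in\mathcal Z_\sigma$ put
\[
\ell^Y_t(x)=E[\wt U(Y_T)|F_t]+xY_t.
\]
Since $U(x)\le\wt U(y)+xy$,
\begin{equation}\label{weak}
U(x)\le V(\tau,x)\le\ell^Y_\tau(x),\qquad \tau\ge\sigma.
\end{equation}

We apply Schachermayer's duality theorem (\cite[Theorem 2.2]{S1} and \cite{S3}) to the price process $S-S^\sigma$. Its hypotheses follow from Assumption \ref{as1}; in particular, the dual minimizer is equivalent to $P$ because $\wt U'(0+)=-\infty$ (see also \cite{OZ}). The theorem gives the following.

\emph{For each $z\in\R$ there are $X^{\sigma,z}=z+\int\pi^{\sigma,z}dS$, with $\pi^{\sigma,z}=0$ on $[0,\sigma]$, and $Y^{\sigma,z}\in\mathcal Z_\sigma$ such that
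\[
U'(X^{\sigma,z}_T)=Y^{\sigma,z}_T,\qquad
EU(X^{\sigma,z}_T)=\sup_{\pi\in\Pi_\sigma}EU\Big(z+\int_\sigma^T\pi\,dS\Big).
\]
The product $X^{\sigma,z}Y^{\sigma,z}$ is a martingale, and $X^{\sigma,z}Y$ is a supermartingale for every $Y\in\mathcal Z_\sigma$.}

We write $\ell^{\sigma,z}$ for $\ell^Y$ with $Y=Y^{\sigma,z}$.

\begin{lemma}\label{l1}
$V$ has a version which is concave in $x$, is RCLL in $t$ locally uniformly in $x$, and equals $V(\tau,x)$ at each stopping time. Each $V(\cdot,x)$ is a supermartingale of class D. For all $\sigma$ and $z$, a.s. for all $t\ge\sigma$,
\begin{equation}\label{tan}
V(t,\cdot)\le\ell^{\sigma,z}_t(\cdot),\qquad
V(t,X^{\sigma,z}_t)=\ell^{\sigma,z}_t(X^{\sigma,z}_t)=E[U(X^{\sigma,z}_T)|F_t].
\end{equation}
\end{lemma}

\begin{proof}
Write $X=X^{\sigma,z}$ and $\ell=\ell^{\sigma,z}$. The last equality in \eqref{tan} holds because $XY^{\sigma,z}$ is a martingale. By \eqref{weak}, $V(\sigma,z)\le\ell_\sigma(z)$, while $EV(\sigma,z)\ge EU(X_T)=E\ell_\sigma(z)$. Hence $V(\sigma,z)=\ell_\sigma(z)$. Therefore, for each $\tau$, the concave function $\inf_{x\in\mathbb Q}\ell^{\tau,x}_\tau(\cdot)$ is a version of $V(\tau,\cdot)$. The supermartingale and class D properties follow from \eqref{weak}.

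Let $\tau\ge\sigma$, $\hat Y=Y^{\tau,x}$ and $B=\{1/n\le\hat Y_\tau/Z_\tau\le n\}$. By \eqref{ae}, the martingale closed by $1_BZ_\tau\hat Y_T/\hat Y_\tau+1_{B^c}Z_T$ belongs to $\mathcal Z_0$. Thus $E[\hat Y_TX_T|F_\tau]\le\hat Y_\tau X_\tau$ on $B$. As $n$ is arbitrary,
\[
\ell_\tau(X_\tau)=E[U(X_T)|F_\tau]\le\ell^{\tau,x}_\tau(X_\tau).
\]
Taking the infimum over rational $x$ and using \eqref{weak}, we get \eqref{tan} at time $\tau$.

If $\tau_k\downarrow\sigma$, then $V(\tau_k,X_{\tau_k})=\ell_{\tau_k}(X_{\tau_k})\to V(\sigma,z)$ and $X_{\tau_k}\to z$. The concave functions $V(\tau_k,\cdot)$ lie between $U$ and $\ell^Z_{\tau_k}$, so they are locally equi-Lipschitz. Hence $V(\tau_k,z)\to V(\sigma,z)$ a.s. and in $L^1$. Consequently $V(\cdot,z)$ has an RCLL modification. It agrees with $V(\tau,z)$ for finitely valued $\tau$, and then for all $\tau$. We take these modifications for rational $z$ and extend by concavity. Right continuity gives \eqref{tan} for all $t\ge\sigma$ at once.
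\end{proof}

\begin{lemma}\label{l2}
For each $x$ the process $A(\cdot,x)$ is continuous.
\end{lemma}

\begin{proof}
It is enough to show that $\lim_k EV(\tau_k,x)\le EV(\tau,x)$ when $\tau_k\uparrow\tau$. Let $B=\{1/n\le Y^{\tau,x}_\tau/Z_\tau\le n\}$, and let $Y\in\mathcal Z_\tau$ be closed by $1_BY^{\tau,x}_T+1_{B^c}Z_T$. Then $1/n\le Y/Z\le n$ on $[0,\tau]$. Denote the $M$-integrand of $Y$ by $\beta Y_-$ and put
\[
R^k=\mathcal E\Big(-\int1_{]\tau_k,\tau]}\lambda\,dM\Big)\Big/\mathcal E\Big(\int1_{]\tau_k,\tau]}\beta\,dM\Big).
\]
These processes are continuous and tend to $1$ uniformly a.s. The product $YR^k$ is a local martingale whose $M$-integrand after $\tau_k$ is $-\lambda(YR^k)_-$.

Let $\rho_k$ be the exit time of $R^k$ from $(1/2,2)$, so that $\rho_k\le\tau$ or $\rho_k=\infty$. Put $Y^k=YR^k$ up to $\rho_k$, and $Y^k=Y^k_{\rho_k}Z/Z_{\rho_k}$ afterwards. Then $Y^k\le2Y+2nZ$, and $w(Y^k_T)\le C(w(Y_T)+w(Z_T))$ by \eqref{ae}. So $Y^k\in\mathcal Z_{\tau_k}$, and $Y^k_T\to Y_T$ a.s. By \eqref{weak} and dominated convergence,
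\[
\lim_kEV(\tau_k,x)\le E[\wt U(Y_T)+xY_T].
\]
The right side tends to $EV(\tau,x)$ as $n\to\infty$.
\end{proof}

\begin{lemma}\label{l3}
Let $(X,Y)$ and $(\hat X,\hat Y)$ be the optimal pairs with initial data $(\sigma,z)$ and $(\tau,x)$. After $\sigma\vee\tau$ the process $(\hat X-X)(Y-\hat Y)$ is a nonnegative local martingale. Once it reaches zero, the two pairs coincide.
\end{lemma}

\begin{proof}
Each of the four products is a local martingale after $\sigma\vee\tau$. By \eqref{tan}, $Y_t$ and $\hat Y_t$ are supergradients of $V(t,\cdot)$ at $X_t$ and $\hat X_t$, which gives nonnegativity. So the process is absorbed at zero. On the event of absorption $X_T=\hat X_T$ and $Y_T=\hat Y_T$, because $U'$ is strictly decreasing. Since $Y,\hat Y,XY,\hat X\hat Y$ are martingales, the pairs agree from the absorption time on.
\end{proof}

In particular, optimal wealth processes do not cross. For $z<z'$ we have $X^{\sigma,z}\le X^{\sigma,z'}$, $Y^{\sigma,z}\ge Y^{\sigma,z'}$ and $Y^{\sigma,z}_\sigma>Y^{\sigma,z'}_\sigma$.

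The following notation will be used repeatedly. Given $\sigma$ and $n$, let $-n-1=z_0<\dots<z_N=n+1$ be the grid of mesh $2^{-l}$. Write $X^j,Y^j,\pi^j,\ell^j$ for the objects with initial data $(\sigma,z_j)$, and put
\[
\Delta^j=Y^j-Y^{j+1},\qquad \Xi^l=\sum_{j<N}\Delta^j(X^{j+1}-X^j).
\]
By Lemma \ref{l3}, $\Xi^l$ is a nonnegative supermartingale after $\sigma$. With the maximal inequality and the Borel--Cantelli lemma this gives
\begin{equation}\label{xi}
E\Xi^l_\tau\le2^{-l}EY^{\sigma,-n-1}_T\quad(\tau\ge\sigma),\qquad
\sup_{t\ge\sigma}\Xi^l_t\to0\quad\text{a.s.}
\end{equation}

\begin{proposition}\label{p1}
Almost surely, for all $t$, $V(t,\cdot)$ is continuously differentiable, and $V(t,\cdot)$ and $V(t-,\cdot)$ are strictly concave. Further, fix $n$ and put $\tau_0=0$,
\[
\tau_{k+1}=T\wedge\inf\Big\{t\ge\tau_k:\ \max_{z=\pm(n+1)}|X^{\tau_k,z}_t-z|\ge1\Big\}.
\]
Then a.s. $\tau_k=T$ for all large $k$.
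\end{proposition}

\begin{proof}
Fix $\sigma$. Since $U'$ is uniformly continuous on $[X^0_T,X^N_T]$, \eqref{xi} gives $\max_j\Delta^j_T\to0$ a.s. The convergence is dominated by $Y^0_T$. Hence $\max_j\Delta^j_\sigma\to0$ in $L^1$. The $Y^j_\sigma$ are supergradients of $V(\sigma,\cdot)$ at the points $z_j$ and decrease strictly in $j$. So $V(\sigma,\cdot)$ is $C^1$ and strictly concave. The optional section theorem extends this to all $t$.

For predictable $\tau>0$, Lemma \ref{l2} gives $V(\tau-,x)=E[V(\tau,x)|F_{\tau-}]$. This function satisfies the strict midpoint inequality at all rational pairs, and the predictable section theorem applies. As $V$ is RCLL, it follows that a.s.
\begin{equation}\label{strict}
\inf_{t\le T}\Big(2V\Big(t,\frac{x+x'}2\Big)-V(t,x)-V(t,x')\Big)>0,\qquad x\ne x'.
\end{equation}

For $z=\pm(n+1)$ put $\delta_k(z)=\ell^{\tau_k,z}_{\tau_{k+1}}(z)-V(\tau_{k+1},z)\ge0$. Then
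\[
E\delta_k(z)=EV(\tau_k,z)-EV(\tau_{k+1},z),
\]
so $\sum_k\delta_k(z)<\infty$ a.s. If $\tau_{k+1}<T$, then for one of the two values of $z$ we have $X^{\tau_k,z}_{\tau_{k+1}}=z+\vps$ with $\vps=\pm1$. By \eqref{tan}, at $t=\tau_{k+1}$,
\[
\delta_k(z)\ge2V(t,z+\vps/2)-V(t,z)-V(t,z+\vps).
\]
In view of \eqref{strict}, this happens for finitely many $k$ only.
\end{proof}

In particular, \eqref{tan} now gives $V'(t,X^{\sigma,z}_t)=Y^{\sigma,z}_t$ for $t\ge\sigma$.

\begin{proposition}\label{p2}
Conditions d) and e) hold for every utility function in every market.
\end{proposition}

\begin{proof}
Condition d) is contained in \eqref{tan}. Fix $n$ and $k$ and take $\sigma=\tau_k$. By \eqref{xi} and \eqref{strict}, $\sup_{t\ge\sigma}\max_j(X^{j+1}_t-X^j_t)\to0$. So $X^{\sigma,z}_t$ extends from dyadic $z\in[-n-1,n+1]$ to a jointly continuous field $X_t(z)$, nondecreasing in $z$. Paths of this field that meet stay together, because the dyadic paths between them do.

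For $(t,x)\in[\tau_k,\tau_{k+1}]\times[-n,n]$ there is $z$ with $X_t(z)=x$. The path $(X_s(z),s\ge t)$ does not depend on the choice of such $z$. By compactness it is continuous in $(t,x)$.

Let $\rho$ be a stopping time. By Lemma \ref{l3}, $X^{\rho,x}$ crosses no dyadic path on $\{\tau_k\le\rho\le\tau_{k+1}\}$. On this event it therefore equals the path just defined. So the finitely many pieces fit together into a continuous version of $X^{t,x}$ for $|x|\le n$, and $n$ is arbitrary.
\end{proof}

\section{Relations between the decomposition terms of the value process}

Let $m_t(dx)=-V''(t,dx)$. This is a positive Radon measure without atoms.

The continuous process $A(\cdot,x)$ and the bracket $[V(\cdot,x),M]$ are limits in probability of sums which are measurable in $x$. We may therefore choose $A$ and $\varphi$ jointly measurable \cite{SY}. For $|x|\le n$,
\[
U(-n)\le V(t,x)\le\ell^Z_t(n),\qquad EA(T,x)\le V(0,n)-U(-n).
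\]
Localize so that $\sup_t\ell^Z_t(n)$ is integrable and $M,K$ are bounded. The martingale parts in \eqref{dec} are then bounded in $\mathcal H^1$, uniformly in $|x|\le n$. By the Davis inequality and Fubini's theorem, $\varphi(t,\cdot)$ is locally integrable $\mu$-a.e. Moreover, for $g\in C_c^\infty(\R)$ the process $\int g(x)V(t,x)dx$ has drift $-\int g(x)A(t,x)dx$ and $M$-integrand $\int g(x)\varphi(t,x)dx$. Testing in the space variable in this way is standard for distribution-valued processes, see \cite{Kr}.

\begin{theorem}\label{t1}
For every utility function and every market there is a predictable field $\theta(t,x)$ such that, $\mu$-a.e. and in the sense of distributions in $x$,
\begin{equation}\label{mom}
\partial_x\varphi(t,\cdot)+\lambda_tV'(t,\cdot)=\theta(t,\cdot)\,m_t,
\end{equation}
and, a.s. and as measures on $[0,T]\times\R$,
\begin{equation}\label{en}
A(dt,x)\,dx=\tfrac12|\theta(t,x)|^2\,m_t(dx)\,dK_t.
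\end{equation}
Suppose that a predictable field $\vartheta$, continuous in $x$, satisfies $\pi^{\sigma,z}_t=\vartheta(t,X^{\sigma,z}_t)$ $\mu$-a.e. on $]\sigma,T]$ for all $\sigma,z$. Then one can take $\theta=\vartheta$.
\end{theorem}

\begin{proof}
Fix $n$ and $k$, and put $\sigma=\tau_k$, $\tau=\tau_{k+1}$. On $[\sigma,\tau]$,
\[
-n-2\le X^0\le-n,\qquad n\le X^N\le n+2,\qquad m_t([X^j_t,X^{j+1}_t))=\Delta^j_t.
\]

\emph{Step 1.} Let $\Delta$ be one of the martingales $\Delta^j$. After $\sigma$ its $M$-integrand is $-\lambda\Delta_-$. If $d\xi=\pi\,dS$ and $f\in C^2$, It\^o's formula shows that after $\sigma$ the process $\Delta f(\xi)$ has
\begin{equation}\label{ito}
\text{drift }\ \tfrac12\Delta f''(\xi)|\pi|^2dK,\qquad
M\text{-integrand }\ \Delta_-\big(f'(\xi)\pi-f(\xi)\lambda\big).
\end{equation}
If $\xi$ is bounded on $[\sigma,\tau]$, take $f(x)=x^2$, localize, and use the uniform integrability of $\Delta$. This gives
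\begin{equation}\label{l2est}
E\int_\sigma^\tau\Delta|\pi|^2dK\le E[\Delta_\tau\xi_\tau^2].
\end{equation}

\emph{Step 2.} Let $\nu$ be the measure $m_t(dx)\,dK_t\,dP$ restricted to
\[
\{\sigma<t\le\tau,\ X^0_t\le x<X^N_t\}.
\]
Integrals against $m_t$ in the rest of the proof are over $[X^0_t,X^N_t)$. Define
\[
\theta^l(t,x)=\pi^j_t,\qquad\chi^l(t,x)=X^j_t\qquad\text{for }X^j_t\le x<X^{j+1}_t.
\]
By \eqref{l2est}, $\theta^l\in L^2(\nu)$. Let $l'>l$. For each cell of the finer grid, apply \eqref{l2est} with the martingale $\Delta$ of that cell. For $\xi$ take the difference of the wealth processes started at its left end and at the left end of the coarse cell containing it. Summing over the cells,
\[
\|\theta^{l'}-\theta^l\|_{L^2(\nu)}^2\le E\sum_j\Delta^j_\tau(X^{j+1}_\tau-X^j_\tau)^2\le(2n+4)E\Xi^l_\tau.
\]
By \eqref{xi}, $\theta^l$ converges in $L^2(\nu)$ to a predictable field $\theta$.

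Also, $\chi^l$ increases with $l$ and $0\le\int(x-\chi^l)\,dm_t\le\Xi^l_t$. So $\chi^l\to x$ $\nu$-a.e. If $\vartheta$ is as in the statement, then $\theta^l=\vartheta(t,\chi^l)\to\vartheta(t,x)$, which proves the last assertion.

\emph{Step 3.} Let $g\in C_c^\infty(-n,n)$ and $f(x)=\int(x-v)^+g(v)dv$, so that $f''=g$. Since $\ell^N_t$ is the tangent to $V(t,\cdot)$ at $X^N_t$, Taylor's formula gives
\begin{equation}\label{sig}
\Sigma_t:=\int f\,dm_t=\int g(v)\big(\ell^N_t(v)-V(t,v)\big)dv,\qquad\sigma\le t\le\tau.
\end{equation}
Put $\Sigma^l=\sum_j\Delta^jf(X^j)$. Then $|\Sigma^l|\le CY^0$ and $|\Sigma^l-\Sigma|\le C\Xi^l$ on $[\sigma,\tau]$. By \eqref{ito}, the drift and the $M$-integrand of $\Sigma^l$ are
\[
\frac12\int_\sigma^t\!\int g(\chi^l)|\theta^l|^2dm_s\,dK_s,\qquad
\int\big(f'(\chi^l)\theta^l-f(\chi^l)\lambda\big)dm_t.
\]
By Step 2, the drifts converge in expected total variation to the same expression with $(x,\theta)$ in place of $(\chi^l,\theta^l)$. The martingale parts are of class D on $[\sigma,\tau]$ and converge in $L^1$, so their limit is a martingale. Comparison with the drift of the right side of \eqref{sig} yields
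\[
\int g(x)\big(A(t,x)-A(\sigma,x)\big)dx=\frac12\int_\sigma^t\!\int g|\theta|^2dm_s\,dK_s.
\]
Using a countable dense family of functions $g$, we obtain \eqref{en} on $]\sigma,\tau]\times(-n,n)$.

\emph{Step 4.} If martingales converge in $L^1$, the quadratic variations of their differences from the limit tend to zero in probability (Burkholder's weak type inequality). Hence the $M$-integrands converge $\mu$-a.e. along a subsequence. So the $M$-integrand of $\Sigma$ is
\[
\int f'\theta\,dm_t-\lambda_t\Sigma_t.
\]
Take $g=u'$ with $u\in C_c^\infty(-n,n)$. Then $f'=u$, and \eqref{sig} becomes
\[
\Sigma_t=-Y^N_t\int u\,dx-\int u'V(t,x)\,dx=-Y^N_t\int u\,dx+\int uV'(t,x)\,dx.
\]
By the first expression, the $M$-integrand of $\Sigma$ also equals $\lambda_tY^N_t\int u\,dx-\int u'\varphi\,dx$. Equating the two formulas, we get
\[
-\int u'\varphi\,dx+\lambda_t\int uV'\,dx=\int u\theta\,dm_t.
\]
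This is \eqref{mom} on $]\sigma,\tau]\times(-n,n)$.

By Proposition \ref{p1}, the intervals $]\tau_k,\tau_{k+1}]$ cover $]0,T]$. Relation \eqref{mom} determines $\theta(t,\cdot)$ $m_t$-a.e., so the fields obtained for different $n$ agree.
\end{proof}

\begin{proposition}\label{p3}
If R1) holds, then a.s. $m_t$ is absolutely continuous for all $t$.
\end{proposition}

\begin{proof}
Fix $\sigma$, $n$ and $r>0$. Consider the signed measure $\kappa=m_\sigma-rV'(\sigma,x)dx$. We have
\[
V'(\sigma,z_j)=E[U'(X^j_T)|F_\sigma],\qquad V(\sigma,z_j)=E[U(X^j_T)|F_\sigma].
\]
By R1), therefore,
\[
\kappa([z_j,z_{j+1}))=E\Big[\int_{X^j_T}^{X^{j+1}_T}(-U''-rU')\,dx\Big|F_\sigma\Big].
\]
The intervals of integration do not overlap. Summing positive parts and letting $l\to\infty$, we find
\[
\kappa^+([-n-1,n+1])\le E\Big[\int_{X^0_T}^{X^N_T}(-U''-rU')^+dx\Big|F_\sigma\Big].
\]
The left side dominates the singular mass of $m_\sigma$ on this interval. The integral on the right is at most $Y^0_T$ and tends to zero as $r\to\infty$. So $m_\sigma$ is absolutely continuous a.s. The optional section theorem completes the proof.
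\end{proof}

\section{The criterion for the backward equation}

The necessity proofs use complete markets, so we first describe them. In a complete market every $Q$-local martingale is a constant plus an integral with respect to $S$. Hence all local martingales are continuous, $L=0$, and $V'$ is jointly continuous. Put
\[
\psi_t(x)=V'(t,x)/Z_t,\qquad H_t(y)=E^Q[I(yZ_T)|F_t].
\]
The function $H_0$ is a decreasing homeomorphism of $(0,\infty)$ onto $\R$. The optimal pair with initial data $(0,H_0(y))$ is $(H(y),yZ)$. Thus $\psi_t(H_t(y))=y$, and $\psi_t^{-1}$ is a jointly continuous version of $H_t$. Since $Y^{\sigma,z}/Z$ is constant after $\sigma$,
\begin{equation}\label{flow}
V'(t,H_t(y))=yZ_t,\qquad X^{\sigma,z}_t=H_t(\psi_\sigma(z)),\quad t\ge\sigma.
\end{equation}

\emph{Test markets.} Let the filtration be generated by a one-dimensional Brownian motion $W$. Let $r>1$ and $B=\{W_{T/2}>0\}$. Let $\eta>0$ be a function of $W_T-W_{T/2}$ with $Ew(\eta)<\infty$; any law with this property can be realized. Put
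\[
Z_T=\varkappa\,\eta\,(1+(r-1)1_B),
\]
with the constant $\varkappa$ chosen so that $EZ_T=1$. Write $E[Z_T|F_t]=\mathcal E_t(-\int\lambda\,dW)$ and set $S=W+\int\lambda\,dt$. This is a complete market with $K_t=t$. For $t\le T/2$,
\begin{equation}\label{test}
H_t(y)=q_th(ry)+(1-q_t)h(y),\qquad h(y)=\frac{E[\eta I(\varkappa y\eta)]}{E\eta},
\end{equation}
where $q_t=Q(B|F_t)=rp_t/(1+(r-1)p_t)$ and $p_t=P(B|F_t)$. On $[0,T/2)$ we have $0<q<1$ and $dq=\dot q\,dS$ with $\dot q>0$. From time $T/2$ on, $q=1_B$.

\begin{theorem}\label{t2}
For a utility function $U$ the following are equivalent.
\begin{itemize}
\item[(i)] $U'$ is locally absolutely continuous.
\item[(ii)] In every market, $V$ satisfies BSPDE \eqref{bspde} for almost every $x$.
\item[(iii)] In every complete market in which $Z_T$ takes two values, $A(\cdot,x)$ is absolutely continuous with respect to $K$ for almost every $x$.
\end{itemize}
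\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). By Proposition \ref{p3}, $m_t=-V''(t,x)dx$. By \eqref{mom}, $\varphi(t,\cdot)$ agrees a.e. with a locally absolutely continuous function, which we take as $\varphi(t,\cdot)$. For almost every $x$ this changes $\varphi(\cdot,x)$ only on a $\mu$-null set. Now $\varphi'+\lambda V'=-\theta V''$. By \eqref{en} and Fubini's theorem, for almost every $x$,
\[
A(t,x)=-\frac12\int_0^t|\theta|^2V''\,dK=-\frac12\int_0^t\frac{|\varphi'+\lambda V'|^2}{V''}\,dK.
\]
Substitution in \eqref{dec} gives \eqref{bspde}.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Suppose that (i) fails. The singular part of $-dU'$ is carried by $\{U''=-\infty\}$. The image of this set under $U'$ then has positive Lebesgue measure, and $I'=0$ on it. Hence $E_0=\{I'=0\}$ has positive measure, and so does $E_0\cap r^{-1}E_0$ for some $r>1$.

Take the test market with this $r$ and $\eta=1$. Then \eqref{test} holds on all of $[0,T]$. By \eqref{flow} and the last assertion of Theorem \ref{t1},
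\[
\theta(t,x)=\dot q_t\big(h(r\psi_t(x))-h(\psi_t(x))\big)\ne0,\qquad t<T/2.
\]
Choose a compact set $E_1\subset\varkappa^{-1}(E_0\cap r^{-1}E_0)$ of positive measure $|E_1|$. Since $H'_t=0$ on $E_1$, the set $H_t(E_1)$ is Lebesgue null. On the other hand, $m_t(H_t(E_1))=Z_t|E_1|>0$ by \eqref{flow}. By \eqref{en}, the measure $A(dt,x)dx$ a.s. charges the $dt\,dx$-null set $\{t<T/2,\ x\in H_t(E_1)\}$. This contradicts (iii).
\end{proof}

\section{Differential equation for the inverse flow}

In this section the market is complete and we work under $Q$. We assume that
\begin{equation}\label{hyp}
I\in W^{2,1}_{loc}(0,\infty),\qquad I'<0,\qquad E^Q\int_DZ_T^2|I''(yZ_T)|\,dy<\infty
\end{equation}
for every compact interval $D\subset(0,\infty)$. The first two conditions say exactly that $U''$ is negative and locally absolutely continuous.

Let $\mathbb B=W^{2,1}(D)$, with the norm $\|e\|=\sup|e|+\sup|e'|+\int|e''|$. By \eqref{ae} and \eqref{hyp}, $H_T\in L^1(Q;\mathbb B)$. Call $G$ \emph{elementary} if it is a finite sum $\sum_ig^i_te_i$ with $e_i\in C^\infty(D)$ and bounded martingales $g^i$. For such $G$ we write $dG_t(y)=\gamma^G_t(y)\,dS_t$.

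Choose elementary $H^k$, with integrands $\gamma^k$, such that $E^Q\|H^k_T-H_T\|\le4^{-k}$. By Doob's inequality, $H$ is a continuous $\mathbb B$-valued martingale and $\sup_t\|H^k_t-H_t\|\to0$ a.s. Moreover,
\[
\max_DH'_t\le E^Q[\max_DH'_T|F_t]<0\quad\text{for all }t.
\]

Let $\|\cdot\|_1$ be the Hilbert norm of $W^{1,2}(D)$. For elementary $G$ the process $\|G\|_1^2-\int\|\gamma^G\|_1^2dK$ is a local martingale. Take $G=H^{k+1}-H^k$ and stop when $\|G\|_1$ reaches $2^{-k}$. This gives
\[
Q\Big(\int_0^T\|\gamma^{k+1}-\gamma^k\|_1^2\,dK>2^{-k}\Big)\le C2^{-k}.
\]
By the Borel--Cantelli lemma, $\gamma^k$ converges in $W^{1,2}(D)$ $\mu$-a.e. to a predictable $\gamma$. Also $\Gamma=\sup_k\|\gamma^k\|_1$ satisfies $\int_0^T\Gamma^2dK<\infty$ a.s. Passing to the limit, and letting $D$ increase, we obtain
\begin{equation}\label{gam}
H_t(y)=H_\sigma(y)+\int_\sigma^t\gamma_s(y)\,dS_s,\qquad t\ge\sigma,
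\end{equation}
for every $F_\sigma$-measurable $y>0$.

The It\^o--Ventzel formula for $H_t(\psi_t(x))$ would contain $\gamma'$ and $H''$ evaluated along $\psi(x)$, but these functions are defined only almost everywhere. The next lemma bounds the corresponding terms by the norm of $\mathbb B$ alone. The estimate of local times in its proof follows the method of Barlow and Yor \cite{BY}.

\begin{lemma}\label{l4}
Let $\zeta$ take values in $D$, with $d\zeta=\alpha\,dS+b\,dK$ and $\int_0^T|b|\,dK\le R$, where $R\ge1$. For elementary $G$ put
\[
J^\zeta_t(G)=\big((\gamma^G_t)'(\zeta_t),\alpha_t\big)+\tfrac12G''_t(\zeta_t)|\alpha_t|^2.
\]
Then, with $C$ depending only on $D$, for every $u>0$,
\[
Q\Big(\int_0^T|J^\zeta(G)|\,dK\ge u\Big)\le C\Big(\frac{R\,E^Q\|G_T\|}{u}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $D=[d_0,d_1]$ and $\vps=\operatorname{sign}J^\zeta(G)$. Let $\mathsf L^v$ be the local time of $\zeta$. For $v\in[d_0-1,d_1]$ put
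\[
N^v=\int1_{\{\zeta>v\}}\alpha\,dS,\qquad\hat N^v=\int\vps1_{\{\zeta>v\}}\alpha\,dS.
\]
The martingale part of $\zeta$ is bounded by $|D|+R$. By Tanaka's formula,
\[
\tfrac12\mathsf L^v_t\le|D|+R+|N^v_t|,
\]
so $E^Q(\mathsf L^v_T)^2\le CR^2$. The occupation formula and the Burkholder--Davis--Gundy inequality give
\[
E^Q\sup_t|N^v_t-N^{v'}_t|^4\le CE^Q\Big(\int_v^{v'}\mathsf L^s_T\,ds\Big)^2\le CR^2|v-v'|^2,
\]
and the same bound holds for $\hat N$. Both fields vanish at $v=d_1$. By Kolmogorov's criterion,
\[
\Theta_t=|D|+R+\sup_v|N^v_t|+\sup_v|\hat N^v_t|
\]
is a continuous adapted process with $E^Q\sup_t\Theta_t\le CR$.

For $e\in C^\infty(D)$ put $\Lambda_t(e)=\int_0^t\vps\,d(e(\zeta))$. By It\^o's formula and the stochastic Fubini theorem,
\begin{multline*}
\Lambda_t(e)=e'(d_0)\hat N^{d_0-1}_t+\int_De''(v)\hat N^v_t\,dv\\
+\int_0^t\vps e'(\zeta)b\,dK+\frac12\int_0^t\vps e''(\zeta)\,d\la\zeta\ra.
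\end{multline*}
The last term is at most $\frac12\int_D|e''(v)|\mathsf L^v_t\,dv$ in absolute value. Hence $|\Lambda_t(e)|\le\|e\|\Theta_t$. This holds a.s. simultaneously for all $e$ in the finite-dimensional span of the $e_i$.

Integration by parts in $\Lambda_t(G_t)=\sum_ig^i_t\Lambda_t(e_i)$ shows that
\[
\Lambda_t(G_t)-\int_0^t\vps G'(\zeta)b\,dK-\int_0^t|J^\zeta(G)|\,dK
\]
is a local martingale starting at zero. Let $p\ge1$ and $\rho=T\wedge\inf\{t:\Theta_t\ge pR\}$. Since $\|G_t\|\le E^Q[\|G_T\|\,|F_t]$, localization gives
\[
E^Q\int_0^\rho|J^\zeta(G)|\,dK\le(p+1)R\,E^Q\|G_T\|.
\]
The probability in the statement is therefore at most $C/p+(p+1)s$, where $s=R\,E^Q\|G_T\|/u$. Take $p=s^{-1/2}$ if $0<s\le1$. The other cases are trivial.
\end{proof}

\begin{proposition}\label{p4}
Let the market be complete and let \eqref{hyp} hold. For every $x$, the process $\psi=\psi(x)$ is a semimartingale and
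\[
d\psi_t=\alpha_t\,dS_t+b_t\,dK_t,\qquad\alpha_t=-\frac{\gamma_t(\psi_t)}{H'_t(\psi_t)},
\]
for a predictable $b$ with $\int_0^T|b|\,dK<\infty$.
\end{proposition}

\begin{proof}
Given $D=[d_0,d_1]$, $\delta>0$ and $k_0$, let $\rho$ be the first time at which one of the inequalities
\[
\max_DH'_t<-2\delta,\qquad H_t(d_1)+2\delta<x<H_t(d_0)-2\delta,\qquad\sup_{k\ge k_0}\|H^k_t-H_t\|<\delta
\]
fails, and let $\rho=T$ if none does. Choosing $D$ large, then $\delta$ small, then $k_0$ large, we can ensure that they hold at time $0$ and that $Q(\rho<T)$ is arbitrarily small. It is therefore enough to prove the assertion on $[0,\rho]$. All integrals below are over this interval.

For $k\ge k_0$ we have $(H^k_t)'\le-\delta$, and $H^k_t(y)=x$ has a unique solution $\psi^k_t$, lying inside $D$. Moreover, $\psi^k\to\psi$ uniformly. By the implicit function theorem, $\psi^k$ is a smooth function of finitely many martingales. It\^o's formula gives $d\psi^k=\alpha^kdS+b^kdK$, where
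\[
\alpha^k=-\frac{\gamma^k(\psi^k)}{(H^k)'(\psi^k)},\qquad
b^k=-\frac{J^k(H^k)}{(H^k)'(\psi^k)},\qquad J^k:=J^{\psi^k}.
\]
Here $|\alpha^k|\le C\Gamma/\delta$ and $\alpha^k\to\alpha$ $\mu$-a.e., so the stochastic integrals converge in probability. It remains to prove that $b^k$ is a Cauchy sequence in $L^1(dK)$, in probability.

Fix $l$. By dominated convergence, $J^k(H^l)$ converges in $L^1(dK)$ a.s. as $k\to\infty$. In particular,
\[
\xi_l=\sup_{k\ge k_0}\int|J^k(H^l)|\,dK<\infty.
\]
Put $B^k=\int|b^k|\,dK$. We have
\[
\delta|b^k|\le|J^k(H^l)|+|J^k(H^k-H^l)|.
\]
Let $k\ge l\vee k_0$. Stop $\psi^k$ when the variation of its drift reaches $R$, and apply Lemma \ref{l4} with $G=H^k-H^l$ and $u=\delta R/2$. The factor $R$ cancels, and we get
\[
Q(B^k\ge R)\le Q(\xi_l\ge\delta R/2)+C\delta^{-1/2}2^{-l}.
\]
Since $l$ is arbitrary, the sequence $(B^k)$ is bounded in probability.

A second application of Lemma \ref{l4} gives, for every $u>0$,
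\[
Q\Big(\int|J^k(H^k-H^l)|\,dK\ge u\Big)\le Q(B^k\ge R)+C2^{-l}(R/u)^{1/2}.
\]
Taking first $R$ and then $l$ large makes this small, uniformly in $k\ge l$. As $J^k(H^l)$ converges for each fixed $l$, the sequence $J^k(H^k)$ is Cauchy. The denominators $(H^k)'(\psi^k)$ converge uniformly and are at most $-\delta$. So $b^k$ is Cauchy as well.
\end{proof}

\section{The criterion for regularity in complete markets}

\begin{proposition}\label{p5}
Let the market be complete and let \eqref{hyp} hold. Then a)--e) are fulfilled, and $V$ satisfies \eqref{bspde} for every $x$.
\end{proposition}

\begin{proof}
By \eqref{flow}, $V''(t,x)=Z_t/H'_t(\psi_t(x))$, which is negative and jointly continuous. This gives a). Conditions d) and e) hold by Proposition \ref{p2}.

By \eqref{flow}, \eqref{gam} and Theorem \ref{t1}, we may take $\theta(t,x)=\gamma_t(\psi_t(x))$. As in the proof of Theorem \ref{t2}, for almost every $x$,
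\begin{equation}\label{dec2}
V(t,x)=V(0,x)-\int_0^ta(s,x)\,dK_s+\int_0^t\varphi(s,x)\,dM_s.
\end{equation}
Here $a=-\frac12|\theta|^2V''$, and $\varphi(t,\cdot)$ is a $C^1$ function with $\varphi'=-\lambda V'-\theta V''$. These fields are continuous in $x$, and
\[
\int_0^T\sup_{|x|\le n}\big(|a|+|\varphi|^2+|\varphi'|^2\big)\,dK<\infty\quad\text{a.s.}
\]
So every term of \eqref{dec2} is continuous in $x$ in probability, and \eqref{dec2} holds for all $x$. This proves b) and \eqref{bspde}.

The function $a(t,\cdot)$ is the composition of $-\frac12Z_t|\gamma_t|^2/H'_t$ with the $C^1$ diffeomorphism $\psi_t$. It is therefore locally absolutely continuous. On $\{\psi([-n,n])\subset D\}$ its variation over $[-n,n]$ is at most $C(\omega)\|\gamma_t\|_1^2$, which is $K$-integrable. Subtract \eqref{dec2} at two rational points and apply the stochastic Fubini theorem. This gives the decomposition in c) for all $x$ outside a deterministic Lebesgue null set.

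For an arbitrary $x$, Proposition \ref{p4} and the identity $V'=Z\psi$ give
\[
dV'(t,x)=Z_tb_t\,dK_t+(Z_t\alpha_t-\lambda_tV'(t,x))\,dM_t=Z_tb_t\,dK_t+\varphi'(t,x)\,dM_t.
\]
For $x$ in the exceptional null set we put $a'(\cdot,x)=-Zb$. Then $a'$ is still a version of the derivative of $a$, and c) holds for every $x$.
\end{proof}

\begin{remark}\label{rem1}
Suppose in addition that $I\in C^2$ and $E^Q\sup_D|H''_T|<\infty$ for all $D$. Then $H^k$ can be chosen to converge in $C^2(D)$, and $W^{1,2}(D)$ can be replaced by $W^{2,2}(D)\subset C^1(D)$ in the construction of $\gamma$. So $a(t,\cdot)\in C^1$ and $\int_0^T\sup_{|x|\le n}|a'|\,dK<\infty$. By continuity in $x$, condition c) then holds for every $x$ with the classical derivatives.
\end{remark}

For the converse we need one more lemma. Its first half is a local form of the theorem of \c{C}inlar, Jacod, Protter and Sharpe \cite{CJPS} on semimartingale functions of Brownian motion. We include a proof.

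\begin{lemma}\label{l5}
Let $q$ be the martingale in \eqref{test} and let $f\in C^1(0,1)$. Suppose that $f(q_t)$, $t<T/2$, is the restriction of a continuous $Q$-semimartingale on $[0,T]$ with absolutely continuous drift. Then $f\in W^{2,1}_{loc}(0,1)$.
\end{lemma}

\begin{proof}
Fix a compact interval $D\subset(0,1)$. Let $\rho<T/2$ be the first time at which $q$ leaves $(\vps,1-\vps)$ or the variation of the drift reaches $1/\vps$. As $\vps\to0$ we have $q_\rho\to1_B$. So for small $\vps$ there is $c_0>0$ such that
\begin{equation}\label{pot}
E^Q|q_\rho-v|-|q_0-v|\ge c_0,\qquad v\in D.
\end{equation}

Let $\delta<\vps/2$ and $T_0=0$. Let $T_{i+1}$ be the first time after $T_i$ at which $|q-q_{T_i}|=\delta$, and put $N=\min\{i:T_i\ge\rho\}$. The sequence $(q_{T_i})_{i\le N}$ is a stopped simple random walk, and $E^QN\le\delta^{-2}$. For a point $v\in D$ of its grid,
\[
\delta\,E^Q\#\{i<N:q_{T_i}=v\}=E^Q|q_{T_N}-v|-|q_0-v|\ge c_0.
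\]
Put $f_\delta(v)=f(v+\delta)-2f(v)+f(v-\delta)$ and $s_i=\operatorname{sign}f_\delta(q_{T_i})$. Then
\[
\frac12E^Q\sum_{i<N}|f_\delta(q_{T_i})|
=E^Q\sum_{i<N}s_i\big(f(q_{T_{i+1}})-f(q_{T_i})\big)
\le\frac1\vps+2\sup_{[\vps/2,1-\vps/2]}|f|.
\]
Indeed, up to time $\rho$ the second sum is the integral of a predictable sign with respect to $f(q)$, whose martingale part is bounded there. What remains is one increment over $[\rho,T_N]$.

It follows that $\sum_v|f_\delta(v)|\le C\delta$, where $v$ runs over the grid points in $D$. Letting $\delta\to0$, we see that $f'$ has locally bounded variation on $(0,1)$.

By the It\^o--Tanaka formula, the drift of $f(q^\rho)$ is $\frac12\int\mathsf L^v_{t\wedge\rho}f''(dv)$, where $\mathsf L$ is the local time of $q$. Let $O\subset D$ be a Borel null set. Since $\dot q>0$, the process $q$ spends zero time in $O$. The drift is absolutely continuous, so $\int_O\mathsf L^v_\rho f''(dv)=0$. By \eqref{pot}, $E^Q\mathsf L^v_\rho\ge c_0$ on $D$. Taking expectations for all such $O$ shows that $f''$ has no singular part on $D$.
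\end{proof}

\begin{theorem}\label{t3}
For a utility function $U$ the following are equivalent.
\begin{itemize}
\item[(i)] Condition R2) holds.
\item[(ii)] In every complete market, a)--e) are fulfilled and $V$ satisfies BSPDE \eqref{bspde} for every $x$.
\item[(iii)] In every complete market driven by one Brownian motion, a) holds and each $V'(\cdot,x)$ is a continuous semimartingale whose drift is absolutely continuous in $t$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Cover $D$ by finitely many intervals $[2^i,2^{i+1}]$. By \eqref{growth} and \eqref{ae},
\[
E^Q\int_DZ_T^2|I''(yZ_T)|\,dy=E\Big[Z_T^2\int_{Z_TD}|I''(s)|\,ds\Big]\le C\,Ew(Z_T)<\infty.
\]
So \eqref{hyp} holds and Proposition \ref{p5} applies.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Take a test market with $r=2$. On $B^c$ we have $V'(T/2,h(y))=yZ_{T/2}$. So a) implies that $h\in C^1$ and $h'<0$. For $x\in\R$ put
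\[
\phi_x(y)=\frac{h(y)-x}{h(y)-h(2y)}\qquad\text{on }\{y:h(2y)<x<h(y)\}.
\]
Differentiating $\phi_xh(2y)+(1-\phi_x)h(y)=x$ shows that $\phi_x'<0$. So $\phi_x$ is a $C^1$ diffeomorphism onto $(0,1)$. By \eqref{test},
\[
\psi_t(x)=\phi_x^{-1}(q_t),\qquad t<T/2.
\]
By (iii), $\psi(x)=V'(\cdot,x)/Z$ is a $Q$-semimartingale with absolutely continuous drift. Lemma \ref{l5} shows that $\phi_x^{-1}$, and hence $\phi_x$, belongs to $W^{2,1}_{loc}$.

Given $y_0$, choose $x_1<x_2$ in $(h(2y_0),h(y_0))$. Near $y_0$,
\[
h=x_1+\frac{(x_2-x_1)\phi_{x_1}}{\phi_{x_1}-\phi_{x_2}},
\]
so $h\in W^{2,1}_{loc}$. We have proved that
\begin{equation}\label{mix}
y\mapsto E[\eta I(y\eta)]\ \text{ belongs to }W^{2,1}_{loc}\ \text{ whenever }Ew(\eta)<\infty.
\end{equation}
The choice $\eta=1$ gives $I\in W^{2,1}_{loc}$ and $I'<0$.

It remains to prove \eqref{growth}. Let $(\eta_j)$ be any sequence in $(0,\infty)$, and put $g_j(y)=\eta_jI(y\eta_j)/w(\eta_j)$ on $[1,2]$. By \eqref{ae}, the map $\beta\mapsto\sum_j\beta_jg_j$ is bounded from $\ell^1$ to $C[1,2]$.

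For $\beta\ge0$, $\beta\neq0$, let $\eta$ take the values $\eta_j$ with probabilities proportional to $\beta_j/w(\eta_j)$. Then $Ew(\eta)<\infty$, and \eqref{mix} gives $\sum_j\beta_jg_j\in W^{2,1}[1,2]$. By linearity this holds for all $\beta\in\ell^1$. By the closed graph theorem the map is bounded into $W^{2,1}[1,2]$. Hence
\[
\sup_j\frac{\eta_j^2}{w(\eta_j)}\int_{\eta_j}^{2\eta_j}|I''(s)|\,ds=\sup_j\int_1^2|g_j''|\,dy<\infty.
\]
The sequence $(\eta_j)$ was arbitrary, so \eqref{growth} follows.
\end{proof}

We finish by comparing the criterion with the sufficient conditions of \cite{MT16}.

\begin{corollary}
\emph{1.} Let the market be complete. Suppose that r1) holds, or that $U\in C^3$, $U''<0$ and $Z_T$ is bounded away from zero and infinity. Then a)--e) and \eqref{bspde} hold for every $x$, with classical derivatives.

\emph{2.} There are a utility function $U\in C^\infty$ with $1/3\le-U''/U'\le1$ and a complete market with $Z_T$ bounded from above in which $V$ is not a regular family of semimartingales.
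\end{corollary}

\begin{proof}
1. Under r1), the function $y^2I''(y)=-\big(U'^2U'''/U''^3\big)(I(y))$ is continuous and bounded. So in both cases $\sup_D|H''_T|$ is bounded. Proposition \ref{p5} and Remark \ref{rem1} apply.

2. Define $U$ by $I(1)=0$ and $I'(y)=-(2+\sin y^{-2})/y$. Its risk tolerance $-yI'(y)$ lies in $[1,3]$, so $U$ is a utility function, and $w$ is bounded near zero. On the other hand,
\[
I''(y)=2y^{-4}\cos y^{-2}+O(y^{-2}),
\]
so the ratio in \eqref{growth} tends to infinity as $y\to0$. Apply the last part of the proof of Theorem \ref{t3} with $\eta_j=2^{-j}$. It shows that a) and c) cannot both hold in all test markets in which $\eta$ takes these values. In each of these markets $Z_T$ is bounded from above.
\end{proof}

\end{document}
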